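# A short proof of the Lund–Palitta bound for low-rank-modified Galerkin methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal residual and pseudo-minimal residual methods for the Lyapunov equation can both be viewed as additive modifications of the Galerkin method. Lund and Palitta bounded the Frobenius distance between the two modifications in terms of the Ritz values, when the projected matrix is diagonalizable and both modifications are defined. We prove their theorem, under the same assumptions, from one eigenvector identity and the triangle inequality. The argument also removes a factor of 2 and replaces a Frobenius norm in the constant by a spectral norm. The resulting bound is attained in an example with one block Arnoldi step.

**Novelty statement.** The theorem is due to Lund and Palitta. The contribution here is a shorter proof, which also gives a smaller constant.

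## 1 Introduction

Consider the Lyapunov equation

$$
AX+XA^*+\boldsymbol C\boldsymbol C^*=0, \tag{1}
$$

with a large matrix $A\in\mathbb C^{n\times n}$ and a block vector $\boldsymbol C\in\mathbb C^{n\times r}$, $r\ll n$. Our notation follows [6]: calligraphic letters denote block matrices, and sans serif letters denote matrices built from Kronecker products. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry.

Projection methods reduce (1) to a small problem. A Galerkin condition yields another Lyapunov equation, whereas a minimal residual (MR) condition yields a more costly least-squares problem; see, e.g., [4, 5]. For linear systems, the two conditions are linked by a low-rank change of the projected matrix [7], a device that also applies to matrix functions [1]. Lund and Palitta [6] carried this change over to (1) and called the result the pseudo-minimal residual (PMR) method.

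Their main theorem [6, Theorem 1] bounds the distance between the MR and PMR modifications when the projected matrix is diagonalizable. Their proof is the only one we know. It reshapes each column of each modification into a matrix, represents the inverse of a Kronecker sum by a Hadamard product with a Cauchy matrix, identifies the columns that vanish, and estimates the others entry by entry.

We keep two ingredients of that proof, the eigendecomposition and the zero pattern of the Arnoldi correction, but we apply the *adjoint* of the difference to Kronecker products of eigenvectors. Every inverse then becomes a scalar, and the triangle inequality produces exactly the function in the theorem. The description of the eigenvectors of a Kronecker sum is classical [3, Section 4.4], as is estimating a norm through an eigenvector basis; see, e.g., [2, Chapter 3]. Our proofs use no result of [6].

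Section 2 defines the two modifications. In Section 3 we prove the theorem and its Hermitian corollary, and then treat a variant that also appears in [6]. Section 4 contains two examples, and Section 5 concludes.

## 2 The two modifications

Suppose that $m$ steps of the block Arnoldi process for $A$ and $\boldsymbol C$ give

$$
A\boldsymbol{\mathcal V}_m=\boldsymbol{\mathcal V}_m\mathcal H_m+\boldsymbol V_{m+1}H_{m+1,m}\boldsymbol E_m^*,
$$

where $[\boldsymbol{\mathcal V}_m\ \ \boldsymbol V_{m+1}]$ has orthonormal columns, $\mathcal H_m=\boldsymbol{\mathcal V}_m^*A\boldsymbol{\mathcal V}_m\in\mathbb C^{mr\times mr}$, and $\boldsymbol E_m=\boldsymbol e_m\otimes I_r$. With $\mathcal I=I_{mr}$, put

$$
\mathcal J_m:=\boldsymbol E_mH_{m+1,m}^*H_{m+1,m}\boldsymbol E_m^*,
\qquad
\mathsf H_m:=\mathcal H_m\otimes\mathcal I+\mathcal I\otimes\mathcal H_m .
$$

The matrix $\mathcal J_m$ is Hermitian positive semi-definite, and only its last $r$ rows can be nonzero. The modifications defined in [6] are

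$$
\begin{aligned}
\mathsf M_m^{\rm PMR}&:=\mathcal H_m^{-*}\mathcal J_m\otimes\mathcal I+\mathcal I\otimes\mathcal H_m^{-*}\mathcal J_m,\\
\mathsf M_m^{\rm MR}&:=\mathsf H_m^{-*}(\mathcal J_m\otimes\mathcal I+\mathcal I\otimes\mathcal J_m).
\end{aligned} \tag{2}
$$

For real data, the vectorized Galerkin problem has coefficient matrix $\mathsf H_m$, and adding $\mathsf M_m^{\rm PMR}$ or $\mathsf M_m^{\rm MR}$ to it gives the PMR or MR problem [6, Section 3.1]. This interpretation serves only as motivation. We work directly with (2) and allow complex entries.

Let $\lambda_1,\dots,\lambda_{mr}$ be the Ritz values, i.e., the eigenvalues of $\mathcal H_m$. The eigenvalues of $\mathsf H_m$ are the sums $\lambda_i+\lambda_j$, so the inverses in (2) exist precisely when

$$
\lambda_i+\lambda_j\neq0\qquad\text{for all } i,j=1,\dots,mr. \tag{3}
$$

Condition (3) is therefore implicit in [6, Theorem 1]. It holds, for instance, if the field of values of $A$ lies in the open left half-plane.

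## 3 Distance between the MR and PMR modifications

Suppose that $\mathcal H_m=\mathcal Q_m\Lambda_m\mathcal Q_m^{-1}$ with $\Lambda_m=\operatorname{diag}(\lambda_1,\dots,\lambda_{mr})$. The columns $\boldsymbol u_1,\dots,\boldsymbol u_{mr}$ of $\mathcal Q_m$ need not be normalized. Define

$$
F(x,y):=\frac{(|x|^2+|y|^2)^2}{|x|^2|y|^2|x+y|^2},
\qquad
\bar c_m:=\|\mathcal J_m\mathcal Q_m\|_{\max}^2\,\|\mathcal Q_m\|_{\max}^2,
$$

and

$$
\hat q_m:=\|\mathcal Q_m^{-*}\otimes\mathcal Q_m^{-*}\|_2^2
\ \le\ 
q_m:=\|\mathcal Q_m^{-*}\otimes\mathcal Q_m^{-*}\|_F^2 .
$$

The constants $q_m$ and $\bar c_m$ are those of [6]. There, $\bar c_m$ is specified within the proof as the largest squared modulus of an entry of the matrices $\mathcal Q_m^*\mathcal J_m\boldsymbol e_\ell\boldsymbol e_k^T\bar{\mathcal Q}_m$. The $(i,j)$ entry of such a matrix is the conjugate of $(\mathcal J_m\mathcal Q_m)_{\ell i}(\mathcal Q_m)_{kj}$, so the two definitions agree. We have $\bar c_m>0$ unless $\mathcal J_m=0$, in which case both modifications vanish.

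**Theorem 1.** *Let $\mathcal H_m=\mathcal Q_m\Lambda_m\mathcal Q_m^{-1}$ be diagonalizable and satisfy (3). Then*

$$
\|\mathsf M_m^{\rm MR}-\mathsf M_m^{\rm PMR}\|_F^2\le m^3r^4\,\hat q_m\,\bar c_m\max_{i,j}F(\lambda_i,\lambda_j). \tag{4}
$$

*In particular, (4) holds with $2q_m$ in place of $\hat q_m$, which is [6, Theorem 1].*

*Proof.* Let $\mathsf D:=\mathsf M_m^{\rm PMR}-\mathsf M_m^{\rm MR}$. By (2),

$$
\mathsf D^*=\mathcal J_m\mathcal H_m^{-1}\otimes\mathcal I+\mathcal I\otimes\mathcal J_m\mathcal H_m^{-1}-(\mathcal J_m\otimes\mathcal I+\mathcal I\otimes\mathcal J_m)\mathsf H_m^{-1}.
$$

Since $\mathcal H_m\boldsymbol u_i=\lambda_i\boldsymbol u_i$ and $\mathsf H_m(\boldsymbol u_i\otimes\boldsymbol u_j)=(\lambda_i+\lambda_j)\,\boldsymbol u_i\otimes\boldsymbol u_j$, we obtain

$$
\mathsf D^*(\boldsymbol u_i\otimes\boldsymbol u_j)
=\frac{\lambda_j^2\,(\mathcal J_m\boldsymbol u_i\otimes\boldsymbol u_j)+\lambda_i^2\,(\boldsymbol u_i\otimes\mathcal J_m\boldsymbol u_j)}{\lambda_i\lambda_j(\lambda_i+\lambda_j)}. \tag{5}
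$$

Each Kronecker product in the numerator has at most $r\cdot mr$ nonzero entries, all of squared modulus at most $\bar c_m$. By the triangle inequality, the vector (5) thus has squared norm at most $mr^2\bar c_mF(\lambda_i,\lambda_j)$. These $m^2r^2$ vectors are the columns of $\mathsf D^*(\mathcal Q_m\otimes\mathcal Q_m)$, so the inequality $\|ST\|_F\le\|S\|_F\|T\|_2$ with $T=\mathcal Q_m^{-1}\otimes\mathcal Q_m^{-1}$ gives

$$
\|\mathsf D\|_F^2\le\hat q_m\sum_{i,j=1}^{mr}\|\mathsf D^*(\boldsymbol u_i\otimes\boldsymbol u_j)\|_2^2
\le m^3r^4\,\hat q_m\,\bar c_m\max_{i,j}F(\lambda_i,\lambda_j).\qquad\square \tag{6}
$$

For complex data, vectorizing the projected Lyapunov equation leads to versions of $\mathsf H_m$ and (2) in which the first factor of each Kronecker product is conjugated. Provided $\bar\lambda_i+\lambda_j\ne0$ for all $i,j$, the same proof applied to $\bar{\boldsymbol u}_i\otimes\boldsymbol u_j$ gives (4) for those matrices, with $F(\bar\lambda_i,\lambda_j)$ on the right.

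The spectral norm in $\hat q_m$ matters in the Hermitian case, since a unitary $\mathcal Q_m$ has $q_m=m^2r^2$ but $\hat q_m=1$. We therefore recover [6, Corollary 1] as well, without its factor of 2.

**Corollary 1.** *Let $A=A^*$, assume (3), and choose $\mathcal Q_m$ unitary. Then*

$$
\|\mathsf M_m^{\rm MR}-\mathsf M_m^{\rm PMR}\|_F^2\le m^3r^4\,\bar c_m\max_{i,j}\frac{(\lambda_i^2+\lambda_j^2)^2}{\lambda_i^2\lambda_j^2(\lambda_i+\lambda_j)^2}.
$$

*Proof.* The matrix $\mathcal H_m$ is Hermitian, so it is unitarily diagonalizable and its eigenvalues are real. Apply (4) with $\hat q_m=1$. $\square$

### 3.1 Connections to the Ritz-value function

Although [6, Theorem 1] is stated with $F$, the end of its proof and the numerical experiments in [6] use

$$
f(x,y):=\frac{|x^2+y^2|^2}{|xy(x+y)|^2}\le F(x,y).
$$

For real Ritz values the two functions agree, and Theorem 1 covers both. For nonreal Ritz values, cancellation in $\lambda_i^2+\lambda_j^2$ need not carry over to (5), where the two squares multiply different vectors. The proof in [6] does not address this point. The next result, which is not needed for Theorem 1, shows that the bound with $f$ and the factor of 2 is nevertheless valid.

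**Proposition 1.** *Under the assumptions of Theorem 1,*

$$
\|\mathsf M_m^{\rm MR}-\mathsf M_m^{\rm PMR}\|_F^2\le 2m^3r^4\,\hat q_m\,\bar c_m\max_{i,j}f(\lambda_i,\lambda_j).
$$

*Proof.* Put $\gamma:=\max_{i,j}f(\lambda_i,\lambda_j)^{1/2}$ and $\beta:=mr^2\bar c_m$. Fix $i,j$, and let $s=1/\lambda_i$ and $t=1/\lambda_j$. Then $s+t\neq0$ by (3), and the vector (5) equals $a\boldsymbol v+b\boldsymbol w$, where

$$
a=\frac{s^2}{s+t},\qquad b=\frac{t^2}{s+t},\qquad
\boldsymbol v=\mathcal J_m\boldsymbol u_i\otimes\boldsymbol u_j,\qquad
\boldsymbol w=\boldsymbol u_i\otimes\mathcal J_m\boldsymbol u_j .
$$

Since $f(x,x)=|x|^{-2}$ and $f(\lambda_i,\lambda_j)=|a+b|^2$, each of $|s|$, $|t|$, and $|a+b|$ is at most $\gamma$. We claim that

$$
|a|^2+|b|^2\le2\gamma^2. \tag{7}
$$

If $|s+t|\ge\gamma$, then $|a|,|b|\le\gamma$, and (7) follows. Otherwise, the identity

$$
(a-b)^2=(s-t)^2=2(a+b)(s+t)-(s+t)^2
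$$

gives $|a-b|^2\le3\gamma^2$, so that $|a|^2+|b|^2=\frac12(|a+b|^2+|a-b|^2)\le2\gamma^2$.

As in the proof of Theorem 1, $\|\boldsymbol v\|_2^2,\|\boldsymbol w\|_2^2\le\beta$. By the semi-definiteness of $\mathcal J_m$ and the Cauchy–Schwarz inequality,

$$
\rho:=\boldsymbol v^*\boldsymbol w=(\boldsymbol u_i^*\mathcal J_m\boldsymbol u_i)(\boldsymbol u_j^*\mathcal J_m\boldsymbol u_j)\in[0,\beta].
$$

Together with (7), this yields

$$
\begin{aligned}
\|a\boldsymbol v+b\boldsymbol w\|_2^2
&\le\beta(|a|^2+|b|^2)+2\rho\operatorname{Re}(\bar ab)\\
&=(\beta-\rho)(|a|^2+|b|^2)+\rho\,|a+b|^2\le2\beta\gamma^2 .
\end{aligned}
$$

Inserting this estimate into the first inequality of (6) completes the proof. $\square$

## 4 Examples

**Example 1.** Equality can occur in (4) for every block size $r$. Take $m=1$ and

$$
A=\begin{bmatrix}-I_r&I_r\\ I_r&-2I_r\end{bmatrix},\qquad
\boldsymbol C=\begin{bmatrix}I_r\\0\end{bmatrix}.
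$$

Here $A$ is negative definite, $\mathcal H_1=-I_r$, and $\mathcal J_1=I_r$. Hence $\mathsf M_1^{\rm PMR}=-2I_{r^2}$ and $\mathsf M_1^{\rm MR}=-I_{r^2}$, and the left-hand side of (4) is $r^2$. Choose $\mathcal Q_1$ to be the unitary Fourier matrix, whose entries have modulus $r^{-1/2}$. Then $\hat q_1=1$, $\bar c_1=r^{-2}$, and $F(-1,-1)=1$, so the right-hand side is also $r^2$. The leading factor 1 in (4) therefore cannot be replaced by a smaller absolute constant.

**Example 2.** For the Ritz values $\lambda_{1,2}=-e^{\pm\mathrm i\pi/3}$ we have $\lambda_1\lambda_2=1$ and $\lambda_1+\lambda_2=\lambda_1^2+\lambda_2^2=-1$. Thus $\max F=4$ and $\max f=1$, and the bound of Proposition 1 is half that of Theorem 1. For real Ritz values it is twice that of Theorem 1, so neither bound is always the smaller.

## 5 Conclusions and outlook

We have derived the Lund–Palitta bound, with a smaller constant, from the single identity (5). The same identity gives the Hermitian corollary and, combined with the semi-definiteness of $\mathcal J_m$, the variant with the Ritz-value function $f$.

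As in [6], these estimates require a diagonalizable $\mathcal H_m$, and they compare the modification matrices rather than the residuals. The experiments in [6] include a case in which the PMR and MR residuals are much closer than the Ritz-value function suggests. Since (5) is exact, it may be a useful starting point for studying that behavior.
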